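# How Much Is Rate Adaptation Worth in Minimizing Age of Information?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a single source that generates updates at will and chooses from an arbitrary set of transmissions, each with its own delay and error probability. Attempts are independent and carry no cost, and the metric is the average age of information. We determine exactly the largest factor by which adaptive transmission can improve on the best fixed rate. The factor is about 1.044 without feedback and about 1.097 with ACK/NACK feedback. It is about 1.684 for rateless transmission with acknowledgments, waiting and preemption, when the fixed-rate receiver decodes only at the end of each block. If that receiver may decode early, the last factor drops to a value between 1.3 and 4/3. Thus, for any number of rates, the rate that minimizes one simple index is within 9.8% of the optimal rate selection policy.

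**Keywords:** Age of Information, Transmission Rate, Adaptivity Gap, Feedback, Incremental Redundancy

## 1 Introduction

The *age of information* is the time that has passed since the newest update held by a receiver was generated [2]. On a noisy link it exposes a conflict. A short packet arrives fresh but is often lost, whereas a long packet is reliable but stale on arrival.

One line of work resolves this conflict with feedback. Yao, Bedewy and Shroff [1] consider two transmission rates. They show that a threshold policy is optimal, observe that the delay-optimal rate need not minimize the age, and leave the general multi-rate problem for future work. Related papers optimize waiting times [3], channel selection [4], and blocklength under a power constraint [5]. Without feedback, Wegener and Jorswieck [6] recently found that a periodic schedule of different blocklengths can beat every constant blocklength. Their numerical gains in average age are small, and they give sufficient conditions for the gain to be zero.

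A second line of work lets the decoding time be random. Yates, Najm, Soljanin and Zhong [7] show that fixed redundancy asymptotically matches incremental redundancy for long updates over an erasure channel. Waiting and preemption under general service times are optimized in [8, 9].

These works solve or bound the problem for a given system. We are not aware of an earlier sharp bound on the benefit of adaptation that holds for all systems. Such a bound matters in at least two design decisions.

*Link adaptation:* Adapting the modulation and coding scheme to the age requires a feedback channel and the solution of a Markov decision process (MDP). A fixed scheme requires neither.

*Incremental redundancy:* A rateless code can be stopped by an acknowledgment, or simply truncated at a fixed length. The same choice arises for a server whose jobs can be cancelled.

In both cases the questions are: *how much age can adaptation save, and on which links does it save the most?* In the terminology of [10], we ask for the adaptivity gap. For a single source with independent, cost-free attempts, our contributions are as follows.

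- We find the exact worst-case gap in average age for three classes of policies (Theorem 1). Rate adaptation saves at most 4.22% without feedback, which explains the numerical observation of [6]. It saves at most 8.85% with feedback. Rateless transmission saves at most 40.7% relative to end-of-block decoding. The bounds hold for any number of rates, and the two-rate threshold policies of [1] turn out to be extremal in the second case.
- We sharpen the feedback bound for every value of the minimum mean delay (Theorem 2). As a consequence, adaptation saves at most a fraction $1/(2e)$ of the duration of one delay-optimal packet. In contrast, always using the delay-optimal rate can lose a factor $3/2$. Both constants are sharp.
- For every family of decoding-time distributions, we show that periodic updating with early decoding and no feedback is within a factor $4/3$ of the best policy with acknowledgments (Theorem 3). Here we do not find the exact constant, but we show that it is at least $1.3$.

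Section 2 describes the model and Section 3 formulates the problem. Section 4 contains the main results. Section 5 discusses their scope, and Section 6 gives numerical examples. The lemmas are proved in the appendices.

## 2 System Model

Time is divided into stages. Stage $i$ lasts from $D_{i-1}$ to $D_i=D_{i-1}+X_i$, where $D_0=0$. A fresh update is generated at the start of each stage. The age $\Delta(t)$ grows at unit rate between deliveries. We write $a_i=\Delta(D_i)$ and fix $a_0\ge0$.

**Block transmissions.** A *mode* is a pair $(d,p)$ with delay $d>0$ and error probability $p\in[0,1)$. Throughout, $q=1-p$. If the mode is used at age $a$, the stage lasts $d$. The next age is $d$ with probability $q$ and $a+d$ otherwise, independently of the past.

A *rate table* $\mathcal U$ is any nonempty set of modes, finite or infinite. The model of [1] has $|\mathcal U|=2$. In addition, we always allow the source to idle for any time $d$, which we represent by the pair $(d,1)$. An aborted transmission counts as idling.

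**Rateless transmissions.** A *code* is the distribution function $G$ of a decoding time $Y\in(0,\infty]$. In each stage the source chooses a code from a family $\mathcal G$ and a timeout $d\in(0,\infty]$. Then $Y$ is drawn from $G$, independently of the past, and the stage lasts $\min\{Y,d\}$. The next age is $Y$ if $Y\le d$, and $a+d$ otherwise. Idling corresponds to $G\equiv0$ and is always allowed.

The only feedback is the acknowledgment, so any preemption rule amounts to a timeout. Truncating the codes and decoding at the end of the block gives the rate table

$$\mathcal U(\mathcal G)=\{(d,1-G(d)):\ G\in\mathcal G,\ d<\infty,\ G(d)>0\},$$

which we assume to be nonempty. Conversely, a mode $(d,p)$ is a code with $Y\in\{d,\infty\}$ and timeout $d$.

## 3 Optimization Problem

We consider causal, possibly randomized policies for which $\mathbb E[D_n]$ is finite and tends to infinity. As in [1], the average age of a policy $\pi$ is

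$$\bar\Delta(\pi)=\limsup_{n\to\infty}\frac{\mathbb E\big[\int_0^{D_n}\Delta(t)\,dt\big]}{\mathbb E[D_n]}.$$

We study the infimum of $\bar\Delta(\pi)$ over three classes.

- $\Delta_{\rm ol}$ is the infimum over block policies whose sequence of modes is chosen independently of the outcomes.
- $\Delta_{\rm ack}$ is the infimum over block policies that observe all past outcomes. This class includes policies with delayed or noisy ACK/NACK feedback.
- $\Delta_{\rm ir}$ is the infimum over all rateless policies.

Repeating one mode gives average age $d/q+d/2$ [1, proof of Lemma 4.5]. Our benchmark is therefore

$$\Delta_{\rm fix}=\inf_{(d,p)\in\mathcal U}\Big(\frac d{1-p}+\frac d2\Big),\tag{1}$$

with $\mathcal U=\mathcal U(\mathcal G)$ in the rateless case. We assume $\Delta_{\rm fix}>0$, since otherwise there is nothing to gain.

### 3.1 Reduction to a per-stage inequality

The area under the age curve in stage $i+1$ is $Q_i=a_iX_{i+1}+X_{i+1}^2/2$. We use the standard verification argument for average-cost MDPs [11] in the following form.

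**Lemma 1.** *Let $0\le h(x)\le 3x/2$ for $x\ge0$. Given a policy $\pi$, let $x_i\ge0$ be random variables with $\mathbb E[x_i]=\mathbb E[a_i]$, and put*

$$s_i=\mathbb E\big[Q_i-\beta X_{i+1}+h(x_{i+1})-h(x_i)\big].$$

*(i) If $s_i\ge0$ for all $i$, then $\bar\Delta(\pi)\ge\beta$.*

*(ii) If $s_i\le\delta\,\mathbb E[X_{i+1}]$ for all $i$, then $\bar\Delta(\pi)\le\beta+\delta$.*

*Proof.* See Appendix A. ∎

Except in the open-loop case, we take $x_i=a_i$. Let $h$ be increasing and continuously differentiable with $h(0)=0$, and define

$$z(a)=a-\beta+h'(a).$$

Then $aX+X^2/2-\beta X+h(X)=\int_0^X(a+z(y))\,dy$. Hence, given age $a$ and action $(G,d)$, the conditional mean of the expression in $s_i$ is

$$B(a;G,d)=\int_0^d(1-G(y))(a+z(y))\,dy+(1-G(d))\big(h(a+d)-h(d)\big)-h(a).\tag{2}$$

The middle term is omitted if $d=\infty$. We call $B$ the *slack*. For a mode, (2) becomes

$$B=\int_a^{a+d}z(y)\,dy-q\big(h(a+d)-h(d)\big).\tag{3}$$

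### 3.2 Normalization

Unless stated otherwise, we choose the time unit so that $\Delta_{\rm fix}=3/2$. By (1), every mode satisfies $q\le\bar G(d)$ and every code satisfies $G\le\bar G$, where

$$\bar G(d)=\frac{2d}{3-d}\quad(0\le d\le1),\qquad \bar G(d)=1\quad(d\ge1).\tag{4}$$

All modes $(d,1-\bar G(d))$ with $0<d\le1$ have the same fixed-rate age $3/2$. Thus $\bar G$ plays the role that the equal-revenue distribution plays in pricing [12].

## 4 Limits of Adaptive Transmission

### 4.1 The exact adaptivity gaps

#### 4.1.1 Main result

We first define three constants by scalar equations. Let $v>0$ solve $e^v=v+5/3$, so that $v\approx0.969$. Let $\tau_1>1$ solve

$$\tau+\big(\tfrac32e^{2/3}-1\big)e^{-2\tau/3}=\tfrac52,\tag{5}$$

so that $\tau_1\approx1.990$.

For $Y\sim\bar G$, put $\mu_0=\mathbb E[Y]=3-6\ln\frac32$ and $\nu_0=\mathbb E[Y^2]/2=3\mu_0-\frac32$. Put $c_0=\frac32-\mu_0$, and let $\tau_0>0$ solve

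$$\mu_0\big(1-e^{-2\tau/3}\big)+\int_0^\tau\big(1-e^{-2(\tau-y)/3}\big)\bar G(y)\,dy=\frac{\nu_0}{c_0},\tag{6}$$

so that $\tau_0\approx0.638$. Each of these roots is unique. Finally, set

$$\rho_{\rm ol}=\frac1{1-\frac19e^{-v}}\approx1.044,\qquad
\rho_{\rm ack}=\frac1{1-\frac13e^{-2\tau_1/3}}\approx1.097,\qquad
\rho_{\rm ir}=\frac1{1-\frac23c_0e^{-2\tau_0/3}}\approx1.684.$$

**Theorem 1.** *In the model of Section 2,*

$$\text{(i)}\ \sup_{\mathcal U}\frac{\Delta_{\rm fix}}{\Delta_{\rm ol}}=\rho_{\rm ol},\qquad
\text{(ii)}\ \sup_{\mathcal U}\frac{\Delta_{\rm fix}}{\Delta_{\rm ack}}=\rho_{\rm ack},\qquad
\text{(iii)}\ \sup_{\mathcal G}\frac{\Delta_{\rm fix}}{\Delta_{\rm ir}}=\rho_{\rm ir}.$$

*The suprema in (i) and (ii) are approached by tables with two modes, without idling. The supremum in (iii) is attained by the single code $\bar G$.*

By (ii), one pass through a finite rate table solves the multi-rate problem of [1] within a factor $\rho_{\rm ack}$. The resulting policy uses no feedback.

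The extremal systems with feedback have a common form. While the age is small, the source makes very short attempts, which act like a Poisson stream of perfectly fresh updates. Once the age reaches a threshold, it commits to a long transmission. The proof shows that no intermediate rate or timeout improves on this.

#### 4.1.2 Proof of Theorem 1

We use a two-parameter family of functions. For $0<\mu<3/2$ and $\tau>0$, define

$$c=\tfrac32-\mu,\qquad\gamma=ce^{-2\tau/3},\qquad\beta=\tfrac32-\gamma,$$

$$K(a)=c\int_0^{(\tau-a)_+}\big(1-e^{-2u/3}\big)\,du,\qquad h(a)=\mu a+K(0)-K(a).\tag{7}$$

The function $K$ is convex, nonincreasing and zero on $[\tau,\infty)$. Since $h'(a)=\frac32-ce^{-2(\tau-a)_+/3}$, the function $h$ is concave, with $\mu\le h'\le\frac32$ and $h'(0)=\beta$. Direct differentiation and integration give

$$z=\tfrac23h\ \text{ on }[0,\tau],\qquad z'=1\ \text{ on }(\tau,\infty),\qquad K(0)=c\big(\tau-\tfrac32\big)+\tfrac32\gamma.\tag{8}$$

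In particular, $z\ge0$. If a code with bounded decoding time and mean $\mu$ is run to completion, its slack is

$$B=\mu^2+\tfrac12\mathbb E[Y^2]-\mu\beta-\mathbb E[K(Y)]+K(a).\tag{9}$$

The next two lemmas give the lower bounds on the age with feedback.

**Lemma 2.** *Let $1\le\mu<3/2$. The equation $K(2c)=\mu\gamma$, which for $\tau\ge 2c$ reads*

$$\tau+\big(\tfrac32e^{4c/3}-\mu\big)e^{-2\tau/3}=\tfrac32+2c,\tag{10}$$

*has a unique root $\tau_\mu\ge2c$, and $\frac32<\tau_\mu<\frac32+2c$. For $\tau=\tau_\mu$:*

*(a) $B\ge0$ for all $a\ge0$, $d>0$ and $0\le q\le\min\{\bar G(d),d/\mu\}$;*

*(b) $B=0$ for all $a\ge\tau$ when $d=2c$ and $q=2c/\mu$.*

*Proof.* See Appendix B. ∎

**Lemma 3.** *Equation (6) has a unique root $\tau_0$, and $\tau_0<3/4$. For $\mu=\mu_0$ and $\tau=\tau_0$:*

*(a) $B(a;G,d)\ge0$ for all $a\ge0$, all $G\le\bar G$ and all $d$;*

*(b) $B(a;\bar G,1)=0$ for all $a\ge\tau$.*

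*Proof.* See Appendix C. ∎

The matching policies come from the following lemma.

**Lemma 4.** *Fix $\mu$ and $\tau$ in (7). Suppose that a fixed "long" action with finite timeout has $B\le0$ at every $a\ge\tau$. Suppose also that a "short" action has timeout $\varepsilon$ and success probability $2\varepsilon/3+O(\varepsilon^2)$. Use the short action when $a<\tau$ and the long action otherwise. Then the average age is at most $\beta+O(\varepsilon)$.*

*Proof.* See Appendix A. ∎

*Part (ii).* Take $\mu=1$, so that $c=1/2$ and (10) becomes (5). Since $\bar G(d)\le d$, Lemma 2(a) applies to every mode. Lemma 1(i) gives

$$\Delta_{\rm ack}\ge\tfrac32-\tfrac12e^{-2\tau_1/3}=\Delta_{\rm fix}/\rho_{\rm ack}.$$

For sharpness, consider

$$\mathcal U_\varepsilon=\{(1,0),\ (\varepsilon,1-\bar G(\varepsilon))\},$$

which has $\Delta_{\rm fix}=3/2$. By Lemmas 2(b) and 4, the bound is approached as $\varepsilon\to0$.

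*Part (iii).* Lemmas 3(a) and 1(i) give

$$\Delta_{\rm ir}\ge\tfrac32-c_0e^{-2\tau_0/3}=\Delta_{\rm fix}/\rho_{\rm ir}.$$

The family $\{\bar G\}$ has $\Delta_{\rm fix}=3/2$. Lemmas 3(b) and 4, applied with timeouts $1$ and $\varepsilon\to0$, give equality for this family.

*Part (i).* Without feedback, the relevant state is the mean age [6]. Let $x_i$ be the conditional mean of $a_i$ given the sequence of modes. A mode $(d,p)$ maps $x$ to $d+px$ and contributes mean area $d(x+d/2)$.

**Lemma 5.** *Let $\beta_{\rm ol}=\frac32-\frac16e^{-v}$. There is a function $g$ with $0\le g(x)\le3x/2$ such that*

$$d\big(x+\tfrac d2-\beta_{\rm ol}\big)+g(d+px)-g(x)\ge0\tag{11}$$

*for all $x\ge0$, $d>0$ and $0\le q\le\bar G(d)$.*

*Proof.* See Appendix D. ∎

Lemma 1(i) now gives $\Delta_{\rm ol}\ge\beta_{\rm ol}=\Delta_{\rm fix}/\rho_{\rm ol}$.

For sharpness, use $\mathcal U_\varepsilon$ and repeat $L$ short packets followed by one long packet. This is the pattern of the example in [6]. Put $p=1-\bar G(\varepsilon)$ and $\ell=\varepsilon/(1-p)=(3-\varepsilon)/2$. After $j$ short packets of a period, the mean age is $\ell-(\ell-1)p^j$. The mean area of a period is therefore

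$$\Big[\tfrac32L\varepsilon-\ell(\ell-1)(1-p^L)\Big]+\Big[\tfrac32+(\ell-1)(1-p^L)\Big].$$

Dividing by the period length gives the average age

$$\frac32-\frac{(1-\varepsilon)^2}4\cdot\frac{1-p^L}{1+L\varepsilon}.\tag{12}$$

Let $\varepsilon\to0$ and $L\varepsilon\to3v/2$, so that $p^L\to e^{-v}$. The definition of $v$ gives $1-e^{-v}=e^{-v}(v+\frac23)$, so (12) tends to $\beta_{\rm ol}$. This completes the proof of Theorem 1. ∎

### 4.2 A sharp bound in terms of the mean delay

Let $m=\inf_{\mathcal U}d/(1-p)$ be the minimum mean delay. A mode that attains $m$ is called *delay-optimal*. By (1), $m\le\Delta_{\rm fix}\le3m/2$. In this subsection, the statements hold in any time unit.

**Theorem 2.** *Let $\mathcal U$ be any rate table, and put $\mu=3m/(2\Delta_{\rm fix})\in[1,\frac32]$.*

*(i) If $\mu<3/2$, then*

$$\Delta_{\rm fix}-\Delta_{\rm ack}\le e^{-2\tau_\mu/3}\,(\Delta_{\rm fix}-m),\tag{13}$$

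*and the coefficient is best possible for every such $\mu$. If $\mu=3/2$, then $\Delta_{\rm ack}=\Delta_{\rm fix}$.*

*(ii) If $(d_*,p_*)$ is delay-optimal, then $\Delta_{\rm fix}-\Delta_{\rm ack}\le d_*/(2e)$.*

*(iii) Always using a delay-optimal mode gives average age at most $\frac32\Delta_{\rm ack}$.*

*The constants $1/(2e)$ and $3/2$ are best possible.*

*Proof.* (i) After normalization, $m=\mu$ and $\Delta_{\rm fix}-m=c$. Every mode satisfies $q\le d/\mu$. Lemmas 2(a) and 1(i) give $\Delta_{\rm ack}\ge\frac32-\gamma$, which is (13). If $m=3/2$, the same argument applies with every parameter $\mu\in[1,\frac32)$, and $\gamma\to0$ as $\mu\to3/2$.

For sharpness, take $\varepsilon<2c$ and the table

$$\{(2c,\,1-2c/\mu),\ (\varepsilon,\,1-\bar G(\varepsilon))\}.\tag{14}$$

It has $\Delta_{\rm fix}=3/2$ and $m=\mu$. By Lemmas 2(b) and 4, it approaches equality in (13) as $\varepsilon\to0$.

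(ii) We have $\Delta_{\rm fix}-m\le d_*/2$ and $\tau_\mu>3/2$, so the bound follows from (i). For the table (14), $d_*=2c$, and the gain divided by $d_*$ tends to $\frac12e^{-2\tau_\mu/3}$ as $\varepsilon\to0$. By Lemma 2, this tends to $1/(2e)$ as $c\to0$.

(iii) Part (i) implies $\Delta_{\rm ack}\ge m$, and the delay-optimal mode has age $m+d_*/2\le3m/2$. In the table $\{(1,0),(\varepsilon,1/(1+\varepsilon))\}$, the first mode is delay-optimal and has age $3/2$. The second has age $1+3\varepsilon/2$. ∎

### 4.3 Fixed redundancy with early decoding

Part of the gap $\rho_{\rm ir}$ arises because a rateless receiver decodes as soon as it can. This does not require feedback, so we now give the benchmark the same ability.

The source starts a new update every $d$ time units with one code $G$, and the update is delivered after time $Y$ if $Y\le d$. This is the fixed-redundancy scheme of [7]. Equivalently, it is periodic sampling into a preemptive server.

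Let $M(d)=\int_0^d(1-G(y))\,dy$. In steady state, the mean age at the start of a period is $d/G(d)$, and the mean area of a period is $M(d)\,d/G(d)+d^2/2$. The best average age of such a scheme is thus

$$\Delta_{\rm per}=\inf_{G\in\mathcal G,\ G(d)>0}\Big(\frac{M(d)}{G(d)}+\frac d2\Big).\tag{15}$$

**Theorem 3.** *For every family of codes, $\Delta_{\rm per}\le\frac43\Delta_{\rm ir}$. For a single code whose decoding time is uniform on an interval $(0,T]$, we have $\Delta_{\rm per}\ge1.3\,\Delta_{\rm ir}$.*

The argument for Theorem 1(iii) does not carry over, because the constraint imposed by (15) couples different values of $G$. We use the following lemma instead.

**Lemma 6.** *Let $\beta=3/4$ and $h(a)=\frac a2+\frac18-\frac18(1-a)_+^2$. If $M(y)\ge G(y)(1-y/2)$ for all $y>0$, then $B(a;G,d)\ge0$ for all $a\ge0$ and all $d$.*

*Proof.* See Appendix E. ∎

*Proof of Theorem 3.* The first claim is trivial if $\Delta_{\rm per}=0$. Otherwise, choose the time unit so that $\Delta_{\rm per}=1$. Every code, including $G\equiv0$, then satisfies the hypothesis of Lemma 6. Lemma 1(i) gives $\Delta_{\rm ir}\ge3/4$.

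For the second claim, take $T=3/2$. The expression in (15) equals $3/2$ for $d\le3/2$ and is larger for $d>3/2$. Use (7) with $\mu=3/4$ and $\tau=3t/2$, where $t=\ln(13/6)<0.7732$. Then

$$\beta=\tfrac{15}{13},\qquad \tfrac12\mathbb E[Y^2]=\tfrac38,\qquad \mathbb E[K(Y)]=\tfrac98\big(\tfrac{t^2}2-t+1-e^{-t}\big).$$

By (9), running the code to completion at an age $a\ge\tau$ has slack

$$\tfrac98\Big(\tfrac32e^{-t}-\tfrac23-\tfrac{(1-t)^2}2\Big)=\tfrac98\Big(\tfrac1{39}-\tfrac{(1-t)^2}2\Big)<0.$$

Since $G(\varepsilon)=2\varepsilon/3$, Lemma 4 gives $\Delta_{\rm ir}\le15/13=\Delta_{\rm per}/1.3$. ∎

## 5 A Discussion on Rate Selection and the Scope of the Bounds

Yao, Bedewy and Shroff [1] ask whether delay or reliability matters more. Up to the factor $\rho_{\rm ack}$, the answer for every rate table is given by the index $d(1/q+1/2)$. To first order, reducing the delay by 1% changes this index as much as increasing the success probability by $(1+q/2)\%$. The two variables therefore have equal weight on very lossy links, and delay has 1.5 times the weight on reliable links.

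The mean delay $d/q$ always weights the two equally, which is why it can lose a factor $3/2$. In the worst case, choosing the fixed rate by the right index matters much more than adapting it.

The assumptions are important. For an exponential age penalty, [6] reports an open-loop gain of about 20%, so the constant in Theorem 1(i) does not extend to general penalties. Our proofs also do not cover transmission costs, several sources sharing a channel, or channels with memory, where feedback reveals the channel state. The exact constant in Theorem 3 remains open.

## 6 Numerical Results

Table 1 shows how the tables $\mathcal U_\varepsilon$ approach the limits in Theorem 1. Both fixed rates have age $1.5$. The open-loop entries come from (12). The feedback entries come from the balance equations of the policy that uses the short mode exactly when the age is below $\theta$.

**Table 1: Average age for $\mathcal U_\varepsilon$**

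| $\varepsilon$ | Periodic schedule | Threshold policy |
|---|---|---|
| $1/2$ | 1.480 ($L=2$) | 1.447 ($\theta=2$) |
| $1/10$ | 1.447 ($L=14$) | 1.384 ($\theta=1.9$) |
| $\to0$ | 1.437 | 1.367 |

A delay ratio of ten already realizes most of the largest possible gain.

As a second example, [6] considers the modes $(59,0.85)$ and $(280,0.01)$. There $\Delta_{\rm fix}\approx423$, and a periodic schedule achieves about $413$. By Theorem 1, no open-loop schedule can go below $404.9$, and no feedback policy can go below $385.4$. Both limits remain valid after adding any modes that do not lower $\Delta_{\rm fix}$.

## 7 Conclusion

For the average age of a single source with independent, cost-free attempts, we determined the exact worst-case advantage of three kinds of adaptation over the best fixed rate. The factors are about 1.044 for open-loop schedules, 1.097 for ACK/NACK policies, and 1.684 for rateless policies compared with end-of-block decoding. We also obtained a sharp bound for each value of the minimum mean delay, and showed that periodic updating with early decoding is within $4/3$ of the best rateless policy. The corresponding constants for nonlinear penalties and shared channels are natural next questions.

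## References

[1] G. Yao, A. M. Bedewy, and N. B. Shroff. Battle between rate and error in minimizing age of information. arXiv:2012.09351, 2020.

[2] S. Kaul, R. D. Yates, and M. Gruteser. Real-time status: How often should one update? In *Proc. IEEE INFOCOM*, 2012.

[3] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff. Update or wait: How to keep your data fresh. *IEEE Trans. Inf. Theory*, 63(11), 2017.

[4] W. J. Lee and C.-C. Wang. AoI-optimal scheduling for arbitrary K-channel update-through-queue systems. In *Proc. IEEE ISIT*, 2024.

[5] Sudarsanan A. K., Vineeth B. S., and C. R. Murthy. Tradeoff of age-of-information and power under reliability constraint for short-packet communication with block-length adaptation. arXiv:2312.01364, 2023.

[6] M. Wegener and E. A. Jorswieck. Open-loop transmission with discrete blocklengths: Characterization of AoI-optimal schedules. arXiv:2608.02231, 2026.

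[7] R. D. Yates, E. Najm, E. Soljanin, and J. Zhong. Timely updates over an erasure channel. arXiv:1704.04155, 2017.

[8] A. Arafa, R. D. Yates, and H. V. Poor. Timely cloud computing: Preemption and waiting. In *Proc. Allerton Conference*, 2019.

[9] A. Li, Y. İnce, and E. Uysal. Optimal preemption: Guaranteeing information freshness in mean age and beyond. arXiv:2611.26378, 2026.

[10] B. C. Dean, M. X. Goemans, and J. Vondrák. Approximating the stochastic knapsack problem: The benefit of adaptivity. *Math. Oper. Res.*, 33(4), 2008.

[11] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[12] J. D. Hartline. *Mechanism Design and Approximation*. Book manuscript.

## Appendix A: Proofs of Lemmas 1 and 4

**Lemma 1.** Let $A_n=\sum_{i<n}\mathbb E[Q_i]$ and $T_n=\mathbb E[D_n]$. Telescoping gives

$$\sum_{i<n}s_i=A_n-\beta T_n+\mathbb E[h(x_n)]-\mathbb E[h(x_0)].$$

Part (ii) follows because $h\ge0$ and $T_n\to\infty$.

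For (i), we may assume that every $A_n$ is finite. Since $a_{i+1}\le a_i+X_{i+1}$, we have $a_{i+1}^2\le a_i^2+2Q_i$. Hence $\mathbb E[x_n]=\mathbb E[a_n]\le(a_0^2+2A_n)^{1/2}$, and so

$$A_n+\tfrac32(a_0^2+2A_n)^{1/2}\ge\beta T_n.$$

If $\bar\Delta(\pi)$ is finite, then $A_n=O(T_n)$ and the square-root term is $o(T_n)$. Thus $\bar\Delta(\pi)\ge\beta$. ∎

**Lemma 4.** The derivative $h'$ is Lipschitz, $h'(0)=\beta$ and $z(0)=0$. Expanding (2) for the short action gives, uniformly in $a\in[0,\tau]$,

$$B=\varepsilon a+\varepsilon\big(h'(a)-\beta\big)-\tfrac{2\varepsilon}3h(a)+O(\varepsilon^2)=\varepsilon\big(z(a)-\tfrac23h(a)\big)+O(\varepsilon^2).$$

By (8), this is $O(\varepsilon^2)$. For small $\varepsilon$, a short stage has mean length at least $\varepsilon/2$. A long stage has a fixed positive mean length and nonpositive slack. Lemma 1(ii) therefore applies with $\delta=O(\varepsilon)$. ∎

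## Appendix B: Proof of Lemma 2

Here $0<c\le1/2$. For $\tau\ge2c$, the left side of (10) minus its right side equals $(K(2c)-\mu\gamma)/c$, which is strictly increasing in $\tau$. It is positive at $\tau=\frac32+2c$. At $\tau=\frac32$ it equals

$$e^{-1}\big(\tfrac32e^{4c/3}-\tfrac32+c\big)-2c.$$

This expression is convex in $c$, zero at $c=0$ and negative at $c=1/2$. It is therefore negative on $(0,\frac12]$, which proves the claims about $\tau_\mu$.

Substituting (7), the slack of a mode is

$$B=(d-\mu q)a+d\big(\gamma-c+\tfrac d2\big)+K(a)-qK(d)-(1-q)K(a+d).\tag{16}$$

Part (b) follows from (16) and $K(2c)=\mu\gamma$.

By (3), $B$ is affine and nonincreasing in $q$. To prove (a), we may thus replace $q$ by any upper bound, even one that exceeds $1$.

*Case 1: $d\ge2c$.* Take $q=d/\mu$. Since $K(a)\ge K(a+d)\ge0$ and $K(d)\le K(2c)=\mu\gamma$, equation (16) gives $B\ge d\gamma-q\mu\gamma=0$.

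*Case 2: $d<2c$.* Take $q=2d/(3-d)$, and put

$$\sigma=d-\mu q=q\big(c-\tfrac d2\big)>0.$$

*Step 1: It suffices to consider $a\ge\tau-d$.* For $a+d\le\tau$, equations (3) and (8) give

$$\partial_aB=\tfrac23\big(h(a+d)-h(a)\big)-qh'(a+d).$$

Since $h''\ge-1/3$ on $(0,\tau)$, we have $h(a+d)-h(a)\le dh'(a+d)+d^2/6$. Also $q-2d/3\ge2d^2/9$ and $h'\ge1$. Hence $\partial_aB\le d^2/9-2d^2/9<0$.

For $a\ge\tau-d$, we have $K(a+d)=0$, and (16) becomes

$$B=\sigma a+K(a)+d\gamma-\sigma\tfrac{3-d}2-qK(d).\tag{17}$$

*Step 2: $\sigma a+K(a)\ge\sigma(\tau-d/2)$.* This is clear for $a\ge\tau$. For $a<\tau$, let $w(u)=c(1-e^{-2u/3})$. Using $1-e^{-s}\ge s/(1+s)$, we get

$$w(d)\ge\frac{2cd}{3+2d}\ge\frac{2d(c-d/2)}{3-d}=\sigma.$$

The second inequality is equivalent to $3c\le\frac32+d$, which holds. Since $w$ is concave and increasing with $w(0)=0$, it follows that $w(u)\ge\sigma\min\{u/d,1\}$. Therefore

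$$\sigma a+K(a)=\sigma\tau-\int_0^{\tau-a}(\sigma-w(u))\,du\ge\sigma\big(\tau-\tfrac d2\big).$$

*Step 3: Conclusion.* Convexity of $K$ on $[0,2c]$ gives

$$qK(d)\le q\mu\gamma+\frac\sigma c\big(K(0)-\mu\gamma\big).$$

Insert this bound and Step 2 into (17), and use $d\gamma-q\mu\gamma=\sigma\gamma$ and $c+\mu=\frac32$. We obtain

$$B\ge\sigma\Big(\tau-\frac32+\frac{\frac32\gamma-K(0)}c\Big).$$

The right side is zero by (8). ∎

## Appendix C: Proof of Lemma 3

The left side of (6) is continuous, strictly increasing and zero at $\tau=0$. At $\tau=3/4$ it is at least $\mu_0(1-e^{-1/2})>0.223$, whereas $\nu_0/c_0<0.217$. Thus $\tau_0$ exists, is unique and is less than $3/4$.

Integration by parts shows that the integral in (6) equals $\mathbb E[K(Y)]/c$ for $Y\sim\bar G$. Since $\beta-\mu=c(1-e^{-2\tau/3})$, equation (6) says that $\mu\beta+\mathbb E[K(Y)]=\mu^2+\nu_0$. By (9),

$$B(a;\bar G,1)=K(a)\ge0,\tag{18}$$

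which proves (b).

In (2), the coefficients of $1-G$ are nonnegative. Hence $B(a;G,d)\ge B(a;\bar G,\min\{d,1\})$. Fix $a$, and write $F(y)=B(a;\bar G,y)$ for $0\le y\le1$. Then $F(0)=0$, and $F(1)\ge0$ by (18). Differentiating (2) gives

$$F'(y)=\frac{6\,\psi(y)}{(3-y)^2},\qquad\psi(y)=r(y)z(a+y)-h(a+y)+h(y),$$

where $r(y)=\frac32-2y+\frac{y^2}2$. We show that once $\psi$ is negative, it stays negative. Then $F$ attains its minimum at an endpoint, and (a) follows. Put $y_0=(\tau-a)_+$.

*Step 1: $\psi\ge0$ on $[0,y_0]$.* If $a>\tau$, then $y_0=0$ and $\psi(0)=c(a-\tau)>0$. If $a\le\tau$, then $\psi(0)=0$. For $0<y\le y_0$, put $x=a+y\le\tau$. By (8) and the concavity of $h$,

$$\psi(y)=h(y)-\tfrac23\big(2y-\tfrac{y^2}2\big)h(x)\ge\Big(\frac yx-\frac{4y}3\Big)h(x)\ge0,$$

because $x<3/4$.

*Step 2: The interval $[y_0,1]$.* Here $Z=z(a+y)$ increases with slope $1$, and $h'(a+y)=\mu$. Thus

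$$\psi'=-(2-y)Z+r(y)-\mu+h'(y),\qquad\psi''=Z-2(2-y)+h''(y),$$

where the second identity holds except at $y=\tau$.

On the initial subinterval where $Z\le2$, the function $\psi$ is concave. On the remaining subinterval, where $Z\ge2$,

$$\psi'\le-\tfrac52+\tfrac{y^2}2+c_0<0.$$

Either subinterval may be empty. So $\psi$ starts nonnegative, is concave for a while, and then decreases. Such a function stays negative once it is negative. ∎

## Appendix D: Proof of Lemma 5

In this appendix, put $\gamma=e^{-v}/6<1/6$, so that $\beta_{\rm ol}=\frac32-\gamma$. Define

$$R(y)=\int_0^{y_+}\Big(\frac12-\frac{3\gamma}{2s}\Big)_+ds,\qquad g(x)=x+R\big(\tfrac32\big)-R\big(\tfrac32-x\big).$$

The function $R$ is convex, nonnegative and nondecreasing. We have $g(0)=0$ and $1\le g'\le\frac32$. The definition of $v$ gives

$$R\big(\tfrac12\big)=\tfrac{3\gamma}2(e^v-1-v)=\gamma.$$

Let $W$ denote the left side of (11). It is nondecreasing in $p$, so we may take $q=\bar G(d)$. For $d\ge1$ we then have $\partial_dW=x+d-\beta_{\rm ol}+g'(d)>0$. It remains to treat $d\le1$ and $q=2d/(3-d)$.

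Put $y=\frac32-x$ and $w=y-\frac d2$. Then $\tilde y:=\frac32-(d+px)$ satisfies $\tilde y=\frac d2+pw$ and $y-\tilde y=qw$. Using $d-q=q(1-d)/2$, we obtain

$$W=d\gamma-\tfrac12q(1-d)w+R(y)-R(\tilde y).$$

*Case 1: $w\le0$.* Then $\tilde y\le d/2$. Convexity gives $R(\tilde y)\le R(d/2)\le dR(\frac12)=d\gamma$, so $W\ge0$.

*Case 2: $w>0$.* Now $y>\tilde y>0$, and convexity gives

$$R(y)-R(\tilde y)\ge qw\Big(\frac12-\frac{3\gamma}{2\tilde y}\Big).$$

Using $2d/q=3-d$ and $(3-d)p=3(1-d)$, we find

$$\frac{2\tilde y}{qd}\,W\ge\gamma\Big(\frac{3-d}2-3w\Big)+w\tilde y.$$

If $w\le(3-d)/6$, both terms on the right are nonnegative. Otherwise $\tilde y\ge\frac d2+\frac{1-d}2=\frac12>3\gamma$, and the right side is again nonnegative. ∎

## Appendix E: Proof of Lemma 6

Here $z\ge0$, and $z(y)=3y/4$ on $[0,1]$.

*Step 1: A monotone quantity.* For $0\le y<2$, define

$$k(y)=\frac{M(y)-y+y^2/2}{(2-y)^2}.$$

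This function is locally absolutely continuous, and $k(0)=0$. By hypothesis, for almost every $y$,

$$k'(y)=\frac{2M(y)-(2-y)G(y)}{(2-y)^3}\ge0.$$

In particular $M(1)\ge\frac12$, so there is a unique $y_1\in(0,1]$ with $M(y_1)=1-y_1/2$.

*Step 2: Reduction to one parameter.* Put $b=\min\{d,y_1\}$ and $H=h(a+b)-h(b)\ge0$. Then

$$B\ge aM(b)+\frac34\Big(bM(b)-\int_0^bM(y)\,dy\Big)+\Big(1-\frac{2M(b)}{2-b}\Big)H-h(a).\tag{19}$$

If $d\le y_1$, this follows from (2), integration by parts and the hypothesis at $y=d$. If $d>y_1$, the coefficient of $H$ is zero, and we have only dropped nonnegative terms from (2).

Let $\kappa=k(b)$ and $M_\kappa(y)=y-y^2/2+\kappa(2-y)^2$. By Step 1, $M\le M_\kappa$ on $[0,b]$, with equality at $b$. Also $1-2M_\kappa(b)/(2-b)=M_\kappa'(b)$. Thus (19) gives

$$B\ge\Lambda(\kappa):=aM_\kappa(b)+\frac34\int_0^byM_\kappa'(y)\,dy+M_\kappa'(b)H-h(a).$$

Since $M(b)\le1-b/2$, we have

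$$0\le\kappa\le\kappa_1:=\frac{1-b}{2(2-b)}.$$

For fixed $a$ and $b$, the function $\Lambda$ is affine. It suffices to check the two endpoints.

*Step 3: $\kappa=0$.* Substitution gives

$$8\Lambda(0)=4ab(1-b)-3b(1-b)^2+(1-a)_+^2-(1-b)(1-a-b)_+^2.$$

If $a\ge1-b$, the last term vanishes and the first term is at least $4b(1-b)^2$, so $\Lambda(0)\ge0$. If $a<1-b$, the expression equals

$$b(a-b)^2+3b^2(1-b)\ge0.$$

*Step 4: $\kappa=\kappa_1$.* Now $M_\kappa(b)=1-b/2$ and $M_\kappa'(y)=(b-y)/(2-b)$. Therefore

$$8\Lambda(\kappa_1)=4a(1-b)+(1-a)_+^2-1+\frac{b^3}{2-b}.$$

We use the inequality $(1-a)_+^2\ge2s(1-a)-s^2$, which holds for all $s\ge0$. If $b\le\frac12$, the choice $s=1$ gives $8\Lambda(\kappa_1)\ge a(2-4b)\ge0$. If $b>\frac12$, the choice $s=2(1-b)$ gives

$$8\Lambda(\kappa_1)\ge\frac{b^3}{2-b}-(2b-1)^2=\frac{(1-b)^2(5b-2)}{2-b}\ge0.$$

Hence $B\ge0$ in all cases. ∎
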